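# The critical correlation of a transformation for combining dependent $p$-values

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sum $T$ of $n$ transformed $p$-values, each distributed as $U$, is often calibrated by the approximation $P(T>t)\sim nP(U>t)$. Fang, Chang, Park and Tseng proved this approximation for a fixed number of correlated z-scores when $U$ is regularly varying. We determine how far it extends. For fixed $n$, we give a necessary and sufficient condition on an arbitrary monotone transformation. For a growing number of jointly normal z-scores and a broad class of transformations, we find the exact critical correlation. Below it the approximation holds uniformly over correlation matrices, and above it uniformity fails. For tail index $\gamma$, level $\alpha$ and $n=\alpha^{-\kappa}$ tests, the critical correlation is $\{1-\kappa(\gamma-1)_+\}_+/(1+\kappa)$. No transformation in the class, however heavy its tail, does better than $1/(1+\kappa)$.

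## 1 Introduction

Many tests of a global null hypothesis use a statistic $T=\sum_{i=1}^n g(p_i)$ with $g$ decreasing. Fisher's method takes $g(p)=-2\log p$. The harmonic mean method (Wilson, 2019) and the Cauchy method (Liu and Xie, 2020) make $U=g(p)$ heavy-tailed under the null. Fang et al. (2021) showed that every regularly varying $U$ with balanced tails satisfies
$$P(T>t)\sim nP(U>t),\qquad t\to\infty. \tag{1}$$
Their theorem assumes that $n$ is fixed and that the $p$-values come from pairwise normal z-scores with no perfect correlation.

Related work falls into three categories. The first keeps regular variation and fixed $n$. It treats more general dependence (Gui et al., 2023, 2025; Chakraborty et al., 2025) or second-order terms (Liu, 2026).

The second category enlarges the class of tails. Chen and Yuen (2009) cover consistent variation, and Geluk and Tang (2009) cover long tails of dominated variation. Asmussen and Rojas-Nandayapa (2008) treat correlated lognormals. Mitra and Resnick (2009) and Foss and Richards (2010) give more general sufficient conditions. Rho (2024) asked how far the theorem of Fang et al. extends, and showed that correlated z-scores violate the standard dependence assumptions for subexponential sums.

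The third category lets $n$ grow. Write $n=\alpha^{-\kappa}$, where $\alpha$ is the level. Liu and Xie (2020) allow $\kappa<1/2$ for the Cauchy method when the correlation matrix has bounded eigenvalues. Yang and Xue (2026) give a sufficient range of $\kappa$ in terms of the largest correlation, for tail index at most one. Ota (2026) studies the different regime of a fixed level.

For the small-level approximation (1), these results give sufficient conditions. This paper gives matching necessary and sufficient ones. Theorem 1 characterizes all monotone $g$ for which the conclusion of Fang et al. holds. Theorem 2, the main result, finds the critical correlation for given $g$, $n$ and $t$. It requires neither regular variation nor a bound on eigenvalues.

Section 2 introduces an index that places all monotone transformations on one scale. Section 3 states the two theorems, and Section 4 applies the second to four families. Section 5 discusses their scope. The proofs of the theorems are in the appendices.

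## 2 Connection between Fisher's method and regularly varying methods

Let $g:(0,1)\to\mathbb R$ be nonincreasing with $g(0+)=\infty$. Put
$$Y_i=-\log p_i,\qquad G(u)=g(e^{-u}),\qquad U_i=G(Y_i).$$
Under the null, each $Y_i$ is standard exponential. We write $\bar F(t)=P(U>t)$, and $U\in R_{-\gamma}$ if $\bar F$ is regularly varying with index $-\gamma<0$.

**Definition 1.** The index $\rho_g$ is the supremum of those $r\in(0,1)$ such that, for every $\varepsilon>0$,
$$G(u)-G(u-\varepsilon)\ge G(r^2u)\quad\text{for all large }u. \tag{2}$$
The supremum of the empty set is $0$. We call $g$ *steep* if $G(\theta u)=o(G(u))$ as $u\to\infty$ for every $\theta\in(0,1)$.

In terms of $p$-values, (2) reads $g(p)-g(\lambda p)\ge g(p^{r^2})$ for every $\lambda>1$ and all small $p$. Splitting $[u-\varepsilon,u]$ into many equal pieces and applying (2), with a slightly larger $r$, to each piece gives
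$$\{G(u)-G(u-\varepsilon)\}/G(r^2u)\to\infty\qquad\text{for all }0<r<\rho_g,\ \varepsilon>0. \tag{3}$$

**Proposition 1.**

(i) If $U\in R_{-\gamma}$, then $\rho_g=1$. If $\rho_g=1$, then $g$ is steep.

(ii) Let $\tau=\limsup_{t\to\infty}\log\log\{1/\bar F(t)\}/\sqrt{\log t}$. Then $\rho_g\le e^{-\tau^2/4}$. Equality holds when $0<\tau<\infty$ and, for large $t$,
$$\bar F(t)=\exp\{-\exp(\tau\sqrt{\log t})\}. \tag{4}$$

*Proof.* If $U\in R_{-\gamma}$, its quantile function is regularly varying, so
$$G(u-\varepsilon)/G(u)\to e^{-\varepsilon/\gamma},\qquad \log G(u)\sim u/\gamma. \tag{5}$$
This gives (2) for every $r<1$.

For general $g$, let $0<r<\rho_g$ and $0<\theta<1$. Summing (2) over unit steps between $\theta u$ and $u$ gives $G(u)\ge\lfloor(1-\theta)u\rfloor G(\theta r^2u)$ for large $u$. This completes (i). Iterating the inequality gives
$$\log G(u)\ge \frac{(\log u)^2}{2\log\{1/(\theta r^2)\}}-O(\log u).$$
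Apply this at $u=-\log\bar F(t)-1$, where $G(u)\le t$. Letting $\theta\uparrow1$ and $r\uparrow\rho_g$ yields $\tau^2\le4\log(1/\rho_g)$.

Under (4), $G(u)=\exp\{(\log u)^2/\tau^2\}$ for large $u$. Hence
$$\frac{G(\theta u)}{G(u)}=u^{-2\log(1/\theta)/\tau^2+o(1)},\qquad \frac{G(u)-G(u-\varepsilon)}{G(u)}=u^{-1+o(1)}. \tag{6}$$
Taking $\theta=r^2$ gives $\rho_g=e^{-\tau^2/4}$. ∎

Thus Fisher's method, Stouffer's method and all Weibull tails have $\rho_g=0$. The family (4) takes every value in $(0,1)$.

## 3 Asymptotic properties of monotone methods for $p$-value combination

Let $X_1,\dots,X_n$ be standard normal z-scores with correlation matrix $\Sigma=(\rho_{ij})$, and let $p_i=2\{1-\Phi(|X_i|)\}$. Bounds on $\rho_{ij}$ always refer to $i\ne j$.

### 3.1 Tail probability approximation for a fixed number of tests

We use two conditions.

**(A1)** Every pair $(X_i,X_j)$ is bivariate normal.

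**(A2)** The function $g:(0,1)\to\mathbb R$ is nonincreasing and $g(0+)=\infty$.

Condition (A2) allows jumps, flat pieces and an arbitrary left tail.

**Theorem 1.** *Assume (A2). Then (1) holds for every $n$ and every vector satisfying (A1) with all $|\rho_{ij}|<1$ if and only if $\rho_g=1$. More precisely, under (A1):*

*(i) If $g$ is steep and all $|\rho_{ij}|<\rho_g$, then for any positive weights*
$$P\Big(\sum_{i=1}^n w_iU_i>t\Big)\sim\sum_{i=1}^nP(w_iU>t).$$

*(ii) If $n=2$ and $\rho_g<|\rho_{12}|<1$, then $\limsup_{t\to\infty}P(T>t)/\{2P(U>t)\}>1$.*

By Proposition 1, the tail (4) is robust for correlations below $e^{-\tau^2/4}$ and is not robust above that value.

Perfectly correlated z-scores have equal $p$-values, so they can be merged by adding their weights. Part (i) therefore also extends Theorem 2 of Fang et al. They singled out $\gamma=1$ within the regularly varying family, and the same conclusion holds among all monotone transformations.

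**Corollary 1.** *Under (A2), relation (1) holds for every $n$ and every vector satisfying (A1), with perfect correlations allowed, if and only if $U\in R_{-1}$.*

*Proof.* Sufficiency follows by merging and applying Theorem 1(i). Conversely, identical z-scores give $\bar F(t/n)\sim n\bar F(t)$ for every $n$. Then $\bar F(yt)/\bar F(t)\to1/y$ for rational $y>0$, and by monotonicity for all $y>0$. ∎

### 3.2 Critical correlation for a growing number of tests

Now let $t$, $n\ge2$ and the nonincreasing function $g\ge0$ all vary along a sequence. Put
$$\ell=-\log P(U>t),\qquad \nu=\log n,\qquad L=\ell-\nu,\qquad \alpha=nP(U>t)=e^{-L}.$$
We assume that $\ell$ is finite and tends to infinity. Let $T_m=\sum_{i=1}^mU_i$ for a jointly normal vector $X\sim N_m(0,\Sigma)$. We ask for which $\rho$ the approximation holds for all collections of at most $n$ tests:
$$\sup_{m\le n}\ \sup_{\Sigma:\,|\rho_{ij}|\le\rho}\left|\frac{P(T_m>t)}{mP(U>t)}-1\right|\to0. \tag{7}$$

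We assume two regularity conditions.

**(B1)** For all $\theta,c\in(0,1)$, eventually $G(c\ell)>0$, and $\sup_{c\ell\le u\le\ell}G(\theta u)/G(u)\to0$.

**(B2)** Either $\nu=o(\ell)$, or $t-G(\ell-\varepsilon)\ge te^{-o(\ell)}$ for every $\varepsilon>0$.

A fixed steep $g$ satisfies (B1). A fixed $g$ satisfies (B2) if $U$ is regularly varying, or if $G$ is eventually convex, which corresponds to a decreasing hazard rate.

For $r\in(0,1)$, define
$$a_r(s)=\Big(\sqrt{rL}+\sqrt{(1-r)s}\Big)^2,\qquad 0\le s\le\nu.$$
Consider the following inequalities.

**(C1)** Eventually, $\nu\le(1-r)\ell$.

**(C2)** Eventually, $ne^{-s}G(a_r(s))\le t$ for all $0\le s\le\nu$.

**(C3)** For every $\varepsilon>0$, eventually $nG(r^2\ell)\le t-G(\ell-\varepsilon)$.

The *critical correlation* $\rho^*$ is the supremum of those $r\in(0,1)$ for which all three hold. It is $0$ if there is no such $r$.

**Theorem 2.** *Assume (B1) and (B2).*

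*(i) If $0<\rho<\rho^*$, then (7) holds.*

*(ii) If $\rho^*<\rho<1$, then (7) fails, even when $\Sigma$ is restricted to exchangeable matrices with common correlation in $(0,\rho]$.*

Each inequality excludes one source of error. Condition (C1) prevents the smallest $p$-values from arriving in clusters. Condition (C2) prevents a large common factor from lifting many moderate terms above $t$ together. Condition (C3) prevents the other terms from pushing one nearly significant term past $t$.

The necessity of (C1) is the least obvious part. Clustering makes a single exceedance less likely but makes large sums more likely, so a well-chosen $g$ might conceivably balance the two effects. The proof shows that they cannot balance uniformly over correlations.

**Remark.** The decomposition used for Theorem 1(i) follows the single-big-jump arguments of Mitra and Resnick (2009) and Foss and Richards (2010). Conditioning on a common factor is classical, and Ota (2026) uses it for the Cauchy method. To reach the sharp range in Theorem 2, we apply the Gaussian supermodular comparison (Müller, 2001) to exceedance counts. The necessity of (C1) comes from the semigroup property of Gaussian kernels. The proof also shows that, below $\rho^*$, the test agrees with Bonferroni's outside an event of null probability $o(\alpha)$. Gui et al. (2023) found this equivalence for fixed $n$ and regularly varying $U$.

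## 4 Application to four families of methods

**Corollary 2.** *Let $g\ge0$ and $0\le\kappa<\infty$. In each row below, (B1) and (B2) hold and $\rho^*$ has the stated value. The transformation is fixed in rows (a)–(c).*

| | Method | Regime | $\rho^*$ |
|---|---|---|---|
| (a) | $U\in R_{-\gamma}$ | $\log n/\log(1/\alpha)\to\kappa$ | $\dfrac{\{1-\kappa(\gamma-1)_+\}_+}{1+\kappa}$ |
| (b) | $\bar F(t)=e^{-(\log t)^\beta}$ with $\beta>1$, or lognormal with $\beta=2$ | $\log n/\log t\to\kappa$ | $(1-\kappa)_+^{\beta}$ |
| (c) | Tail (4) | $\log n/\log\ell\to\kappa$ | $\exp\{-\tau^2\max(2\kappa,1+\kappa)/4\}$ |
| (d) | $g(p)=p^{-\eta}$ | $n$ fixed, $\eta\ell/\log\ell\to c\in(0,\infty)$ | $\sqrt{(1-1/c)_+}$ |

*In row (a), relation (7) for $\rho<\rho^*$ also holds for signed nonincreasing $g$ with $P(U<-s)=O(\bar F(s))$ as $s\to\infty$. This includes the Cauchy and truncated Cauchy methods.*

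Row (a) says that the sharp boundary for the number of tests is
$$\kappa=\frac{1-\rho}{\rho+(\gamma-1)_+}.$$
For $\gamma=1$, the sufficient condition of Yang and Xue (2026) is $\rho\sqrt{1+3\kappa}+\sqrt{2(1-\rho^2)\kappa}<1$. At $\rho=1/2$ it requires $\kappa<0.12$, whereas the boundary above is $\kappa=1$. Their setting is broader in other respects, since it allows pairwise normality and approximate marginals.

Row (d) concerns the Box–Cox family, which Fang et al. used to connect Fisher's method with the harmonic mean. It locates the loss of robustness at $\eta$ of order $\log\log(1/\alpha)/\log(1/\alpha)$.

None of the three inequalities can be dropped. Condition (C1) decides row (a) for $\gamma\le1$. In row (c), (C2) decides when $\kappa>1$ and (C3) decides when $\kappa<1$.

## 5 Discussion

For a fixed number of tests, robustness to all imperfect normal correlations is equivalent to $\rho_g=1$, which is much weaker than regular variation. For polynomially many tests, all regularly varying methods with $\gamma\le1$ attain the critical correlation $1/(1+\kappa)$. By the necessity of (C1), no nonnegative transformation satisfying (B1) improves on this value.

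The theorems do not decide the endpoint cases, where the correlation equals $\rho_g<1$ or $\rho^*$. Theorem 2 assumes joint normality and equal weights. It concerns accuracy in both directions, so a test may fail (7) by being conservative. All results are asymptotic, and convergence may be slow in rows (c) and (d).

## References

Asmussen, S. and Rojas-Nandayapa, L. (2008). Asymptotics of sums of lognormal random variables with Gaussian copula. *Statist. Probab. Lett.* 78, 2709–2714.

Chakraborty, P., Guo, F. R., Shedden, K. and Stoev, S. (2025). On the universal calibration of heavy-tailed combination tests. arXiv:2509.12066.

Chen, Y. and Yuen, K. C. (2009). Sums of pairwise quasi-asymptotically independent random variables with consistent variation. *Stoch. Models* 25, 76–89.

Fang, Y., Chang, C., Park, Y. and Tseng, G. C. (2021). Heavy-tailed distribution for combining dependent $p$-values with asymptotic robustness. arXiv:2103.12967.

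Foss, S. and Richards, A. (2010). On sums of conditionally independent subexponential random variables. *Math. Oper. Res.* 35, 102–119.

Geluk, J. and Tang, Q. (2009). Asymptotic tail probabilities of sums of dependent subexponential random variables. *J. Theoret. Probab.* 22, 871–882.

Gui, L., Jiang, Y. and Wang, J. (2023). Aggregating dependent signals with heavy-tailed combination tests. arXiv:2310.20460.

Gui, L., Mao, T., Wang, J. and Wang, R. (2025). Validity and power of heavy-tailed combination tests under asymptotic dependence. arXiv:2508.05818.

Liu, T. (2026). Copula geometry and second-order calibration of heavily right aggregation. arXiv:2609.29658.

Liu, Y. and Xie, J. (2020). Cauchy combination test: a powerful test with analytic $p$-value calculation under arbitrary dependency structures. *J. Amer. Statist. Assoc.* 115, 393–402.

Mitra, A. and Resnick, S. I. (2009). Aggregation of rapidly varying risks and asymptotic independence. *Adv. Appl. Probab.* 41, 797–828.

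Müller, A. (2001). Stochastic ordering of multivariate normal distributions. *Ann. Inst. Statist. Math.* 53, 567–575.

Ota, H. (2026). Fixed-level calibration of the Cauchy combination test. arXiv:2603.22668.

Rho, Y. (2024). Heavy-tailed $p$-value combinations from the perspective of extreme value theory. arXiv:2402.03197.

Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.* 62, 626–633.

Wilson, D. J. (2019). The harmonic mean $p$-value for combining dependent tests. *Proc. Natl. Acad. Sci.* 116, 1195–1200.

Yang, H. and Xue, L. (2026). Asymptotic theory for combining dependent $p$-values for global hypothesis testing. arXiv:2609.30744.

## Appendix A. Technical arguments: proofs of the theorems

Let $\phi$ be the standard normal density and let $Q(z)=2\{1-\Phi(z)\}$ for $z\ge0$. Define $x(u)$ by $Q(x(u))=e^{-u}$, so that $Y_i>u$ exactly when $|X_i|>x(u)$. We use the standard facts
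$$Q(z)\le e^{-z^2/2},\qquad Q(z)\sim2\phi(z)/z,\qquad \sqrt{2u}-o(1)\le x(u)\le\sqrt{2u}.$$
If $\ell=-\log P(U>t)$, then $G(u)\le t$ for $u<\ell$ and $G(u)>t$ for $u>\ell$. The variables $Z,Z_1,Z_2,\dots$ are independent standard normals. Inequalities are asserted for all sufficiently large $\ell$.

### A.1 Proof of Theorem 1

**Lemma 1.** *Let $(X_1,X_2)$ be standard bivariate normal.*

*(a) If $|\rho_{12}|\le\rho<r<1$, then for every sufficiently small $\delta>0$, uniformly in $\rho_{12}$,*
$$P\{Y_1>(1-\delta)\ell,\ Y_2>r^2\ell\}\le e^{-(1+2\delta)\ell}.$$

*(b) If $0<r<|\rho_{12}|$ and $\varepsilon$ is fixed, then $P(Y_2>r^2\ell\mid Y_1>\ell-\varepsilon)\to1$.*

*(c) For all $u,y>0$, $P(Y_2\le y\mid Y_1>u)\le1-e^{-y}$.*

*Proof.* (a) Let $w=r-\rho$. The variable $|X_1|+w|X_2|$ is the maximum of four centered normals, each with variance at most $1+w^2+2w\rho$. The probability is therefore at most
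$$\exp\Big\{-\ell\,\frac{(\sqrt{1-\delta}+wr)^2}{1+w^2+2w\rho}+o(\ell)\Big\}.$$
At $\delta=0$ the numerator exceeds the denominator by $w^2(1+r^2)$. The claim follows by continuity.

(b) Write $X_2=\rho_{12}X_1+(1-\rho_{12}^2)^{1/2}Z$ and note that $|\rho_{12}|x(\ell-\varepsilon)-x(r^2\ell)\to\infty$.

(c) This restates the inequality $P(|X_1|\le a,|X_2|\le b)\ge P(|X_1|\le a)P(|X_2|\le b)$ of Šidák (1967). ∎

**Proof of Theorem 1.** The first assertion follows from (i), (ii) and Proposition 1(i).

*Part (i).* Write $T_w=\sum_iw_iU_i$ and $\bar w=\sum_iw_i$. Put $\ell_i=-\log P(w_iU>t)$ and $\ell=\min_i\ell_i$. Choose $\max|\rho_{ij}|<r<r'<\rho_g$, and take $\delta$ from Lemma 1(a). Outside an event of probability $o(e^{-\ell})$, whenever one $Y_i$ exceeds $(1-\delta)\ell$, all the others are at most $r^2\ell$.

Work outside this event. Fix $\varepsilon,K>0$, and suppose that $Y_i\le u_i:=\min(\ell_i,\ell+K)-2\varepsilon$ for every $i$.

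If no $Y_i$ exceeds $(1-\delta)\ell$, steepness gives
$$T_w\le\bar wG((1-\delta)\ell)\le w_1G(\ell-1)\le t.$$
If $Y_i$ exceeds it, then (3) at $r'$ gives
$$T_w\le w_iG(u_i)+\bar wG(r^2\ell)\le w_iG(u_i+\varepsilon)\le t.$$
Consequently,
$$P(T_w>t)\le\sum_ie^{-u_i}+o(e^{-\ell})\le\{e^{2\varepsilon}(1+ne^{-K})+o(1)\}\sum_ie^{-\ell_i}.$$

For the lower bound, fix $y>0$ and let
$$A_i=\{Y_i>\ell_i+2\varepsilon,\ Y_j>y\text{ for all }j\ne i\}.$$
By (2), $G(\ell_i+2\varepsilon)-G(\ell_i+\varepsilon)\to\infty$. Hence $T_w\ge w_iG(\ell_i+2\varepsilon)-\bar w|G(y)|>t$ on $A_i$. Lemma 1(c) gives $P(A_i)\ge(1-ny)e^{-\ell_i-2\varepsilon}$, and Lemma 1(a) gives $P(A_i\cap A_j)=o(e^{-\ell})$. Apply the Bonferroni lower bound, then let $\varepsilon,y\downarrow0$ and $K\to\infty$.

*Part (ii).* Take $\rho_g<r<|\rho_{12}|$. There are $\varepsilon>0$ and a sequence $u\to\infty$ along which $G(u-\varepsilon)+G(r^2u)>G(u)$. Set $t=G(u)$, so that $P(U>t)\le e^{-u}$.

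The event $\{Y_1>u-\varepsilon,\ Y_2>r^2u\}$ implies $T>t$, and so does the event with the indices exchanged. By Lemma 1(b), each has probability $\{1-o(1)\}e^{\varepsilon-u}$. Their intersection requires $Y_1,Y_2>u-\varepsilon$, which has probability $o(e^{-u})$ by Lemma 1(a). The limit superior is therefore at least $e^\varepsilon$. ∎

### A.2 Proof of Theorem 2(i)

We first prove two lemmas.

**Lemma 2.** *Let $0<\rho<r<1$, $\nu\le(1-r)\ell$ and $\Delta=(\sqrt r-\sqrt\rho)^2/2$. For $0\le s\le\nu$,*
$$r^2\ell\le a_r(s)\le L+s,\qquad \sqrt{a_r(s)}\ge\sqrt{a_\rho(s)}+\Delta\sqrt\ell. \tag{8}$$
*Moreover, if (C1)–(C3) hold, they remain true when $r$ or $n$ is decreased.*

*Proof.* The first two bounds follow from $L\ge r\ell$ and the Cauchy–Schwarz inequality. For $q\in[\rho,r]$,
$$\frac{\partial}{\partial q}\sqrt{a_q(s)}=\frac12\Big(\sqrt{L/q}-\sqrt{s/(1-q)}\Big)\ge\frac{\sqrt\ell}2\Big(\sqrt{r/q}-1\Big).$$
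Integration gives the third bound, and monotonicity in $r$ follows.

For monotonicity in $n$, only (C2) needs checking. Hold $k=\nu-s\ge0$ fixed, so that $ne^{-s}$ is fixed. The function $\sqrt{r(\ell-\nu)}+\sqrt{(1-r)(\nu-k)}$ is nondecreasing in $\nu\in[k,(1-r)\ell]$, because $(1-r)(\ell-\nu)\ge r(\nu-k)$ there. ∎

Let $N(a)=\#\{i:Y_i>a\}$.

**Lemma 3.** *Let $0<\rho<r<1$ and $\nu\le(1-r)\ell$, and let $X$ be jointly normal with $|\rho_{ij}|\le\rho$. With $\Delta$ as in Lemma 2, put*
$$c=\Delta^2/18,\qquad K=\lceil1/c\rceil,\qquad s_*=(\nu-c\ell)_+,\qquad a_*=a_r(s_*).$$
*Fix $0<\delta\le\min(c/2,1-r)$ and let $b=(1-\delta)\ell$. Then $a_*\le b$, and the following hold outside an event of probability $o(\alpha)$:*

*(a) $N(a_r(s))\le3ne^{-s-c\ell/2}$ for every integer $0\le s<s_*$.*

*(b) $N(a_*)\le K$, and $N(a_*)=1$ whenever $N(b)\ge1$.*

*In addition, for each fixed $y\in\mathbb R$,*
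$$P\Big(\max_iY_i>\ell+y\Big)\sim e^{-y}\alpha. \tag{9}$$
*All estimates are uniform in $n$ and $\Sigma$.*

*Proof.* If $s_*=0$, then $a_*=rL\le r\ell$. Otherwise $a_*\le(1-c)\ell$ by (8). Thus $a_*\le b$.

*Step 1: comparison.* We use the following result of Müller (2001). Suppose that two centered normal vectors $W,W^*$ have the same variances and that $\operatorname{Cov}(W_i,W_j)\le\operatorname{Cov}(W_i^*,W_j^*)$ for all $i\neq j$. Then $E\psi(W)\le E\psi(W^*)$ for every bounded measurable supermodular $\psi$. In particular, this applies to $\psi(w)=\{\sum_jf(w_j)-M\}_+$ when $f$ is a nondecreasing step function with finitely many steps. For these $\psi$, singular covariances are also covered by a weak limit, since $\psi$ is almost surely continuous.

Take $W=(X,-X)$, and take $W_j^*=\sqrt\rho Z+\sqrt{1-\rho}Z_j$ for $j\le2n$. Then $N(a)=\#\{j:W_j>x(a)\}$. Define $N^*(a)$ in the same way from $W^*$. It has mean $ne^{-a}$ and is binomial given $Z$.

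*Step 2: two estimates.* Put
$$d=\sqrt{4c\ell}=\Delta\sqrt{2\ell}/3,\qquad z_0=\sqrt{2L}+d,\qquad \lambda_s=ne^{-s-2c\ell}.$$
We claim that, for $0\le s\le\nu$,
$$E\{N^*(a_r(s))\mid Z\}\le\lambda_s\ \text{ on }\{Z\le z_0\},\qquad E\{N^*(a_r(s));Z>z_0\}\le\alpha\lambda_s. \tag{10}$$
By (8),
$$x(a_r(s))\ge\sqrt\rho z_0+\sqrt{1-\rho}\,(\sqrt{2s}+d).$$
On $\{Z\le z_0\}$ the conditional mean is therefore at most $nQ(\sqrt{2s}+d)\le\lambda_s$.

For the second estimate, note that $(1-\rho)z_0^2\ge2\rho s$. Hence $(z_0,\sqrt{2s})$ is a nonnegative combination of $(1,0)$ and $(\sqrt\rho,\sqrt{1-\rho})$. The event $\{Z>z_0,\ W_j^*>x(a_r(s))\}$ thus implies
$$z_0Z+\sqrt{2s}\,Z_j\ge z_0^2+2s.$$
Its probability is at most $\frac12e^{-z_0^2/2-s}\le\frac12\alpha e^{-s-2c\ell}$. Summing over $j$ proves (10).

We also use the following bound, valid for a binomial variable $N$ with mean at most $\lambda$ and an integer $M\ge1$:
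$$E(N-M)_+\le E\binom N{M+1}\le\frac{\lambda^{M+1}}{(M+1)!}\le\Big(\frac{e\lambda}{M+1}\Big)^{M+1}. \tag{11}$$

*Step 3: proof of (a).* For $s<s_*$, let $M=\lceil ne^{-s-c\ell/2}\rceil$. Then $M\ge e^{c\ell/2}$ and $\lambda_s/M\le e^{-c\ell}$. By the comparison, (10) and (11),
$$P\{N(a_r(s))>2M\}\le\frac{E\{N^*(a_r(s))-M\}_+}M\le(e^{1-c\ell})^{M+1}+\alpha e^{-c\ell}\le2\alpha e^{-c\ell}.$$
The last step uses $\alpha\ge e^{-\ell}$. Summing over at most $\ell$ integers $s$ proves (a).

*Step 4: proof of (b) and (9).* Let $S=N(a_*)+(K-1)N(b)$. If (b) fails, then $S\ge K+1$. We have $S\le KN(a_*)$. Separating the cases $N(b)=0$ and $N(b)\ge1$ also gives
$$(S-K)_+\le KN(b)\{N(a_*)-1\}+\{N(a_*)-K\}_+. \tag{12}$$
The same bounds hold for the starred variables.

The product $N^*(b)\{N^*(a_*)-1\}$ counts ordered pairs of distinct indices. By conditional independence and (10), its expectation on $\{Z\le z_0\}$ is at most $\lambda_{s_*}ne^{-b}$. Also $\lambda_{s_*}\le e^{-c\ell}$.

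Apply the comparison to $S$. Use (12) on $\{Z\le z_0\}$ and $S^*\le KN^*(a_*)$ on $\{Z>z_0\}$. This gives
$$E(S-K)_+\le K\alpha e^{(\delta-c)\ell}+e^{-(K+1)c\ell}+K\alpha e^{-c\ell}=o(\alpha),$$
which proves (b).

Finally, $\{N(\ell+y)-1\}_+\le(S-K)_+$. Since $P(N\ge1)=EN-E(N-1)_+$ for any count $N$, (9) follows. ∎

**Proof of Theorem 2(i).** Choose $\rho<r<r'<\rho^*$. By Lemma 2, (C1)–(C3) hold at both $r$ and $r'$. They also hold when $n$ is replaced by any sequence $m\le n$, as do (B1) and (B2). It therefore suffices to treat $m=n$ and an arbitrary sequence of admissible matrices.

Since $g\ge0$, (9) gives $P(T_n>t)\ge\{1-o(1)\}\alpha$.

For the upper bound, fix $\varepsilon>0$ and put $D=t-G(\ell-\varepsilon)$. Take $\delta$ small enough for Lemmas 1(a) and 3. Condition (B1), together with (C2) at $s=0$ and (C3), both at $r'$, gives
$$nG(rL)=o(t),\qquad nG(r^2\ell)=o(D),\qquad G(b)=o(t). \tag{13}$$

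Consider the event that some $Y_i>b$ while at least $ne^{-\delta\ell}$ other $Y_j$ exceed $r^2\ell$. By Lemma 1(a) and Markov's inequality, its probability is at most
$$\frac{n^2e^{-(1+2\delta)\ell}}{ne^{-\delta\ell}}=\alpha e^{-\delta\ell}.$$
Discard this event and the exceptional event of Lemma 3.

Cover $(rL,a_*]$ by the intervals $(a_r(s),a_r(s+1)]$ with integer $0\le s<s_*$. Here $s+1\le\nu$. By Lemma 3(a) and (C2),
$$\sum_{j:\,rL<Y_j\le a_*}U_j\le\sum_{s<s_*}3ne^{-s-c\ell/2}\cdot\frac{te^{s+1}}n\le te^{-c\ell/3}. \tag{14}$$

If $\max_jY_j\le b$, then Lemma 3(b), (13) and (14) give
$$T_n\le nG(rL)+te^{-c\ell/3}+KG(b)=o(t).$$

Suppose instead that $b<Y_i=\max_jY_j\le\ell-\varepsilon$. By Lemma 3(b), no other $Y_j$ exceeds $a_*$. Splitting the other terms at $r^2\ell$ and $rL$ gives
$$T_n-U_i\le nG(r^2\ell)+ne^{-\delta\ell}G(rL)+te^{-c\ell/3}.$$
The first term is $o(D)$. If $D\ge te^{-o(\ell)}$, so are the other two. If $\nu=o(\ell)$, then $ne^{-\delta\ell}<1$, so no other $Y_j$ exceeds $r^2\ell$ and those two terms can be omitted. Under either alternative in (B2), $T_n\le G(\ell-\varepsilon)+D=t$.

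Hence
$$P(T_n>t)\le P\Big(\max_jY_j>\ell-\varepsilon\Big)+o(\alpha)\le\{e^\varepsilon+o(1)\}\alpha.$$
Letting $\varepsilon\downarrow0$ completes the proof. ∎

### A.3 Proof of Theorem 2(ii)

Assume that (7) holds over the exchangeable models
$$X_j=\sqrt qZ+\sqrt{1-q}Z_j,\qquad 0<q\le\rho.$$
We show that (C1)–(C3) hold for every $r\in(0,\rho)$, which implies $\rho\le\rho^*$. Of the two regularity conditions, only (B1) is used.

**Necessity of (C1).** Suppose that $\nu>(1-r)\ell$ along a subsequence. Fix $r<r_1<\rho$ and $r/r_1<\theta<1$. Choose $0<\delta<1-\theta$ so small that
$$\frac{\rho}{1-\rho}\big(\sqrt{1-\delta}-\sqrt\theta\big)^2>\delta. \tag{15}$$
Let $b=(1-\delta)\ell$, and write $V_j=G(\min(Y_j,b))=v(X_j)$. Then $0\le V_j\le U_j$ and $V_j\le B:=G(b)=o(t)$.

In the model with correlation $q\in\{r_1,\rho\}$, define
$$\mu_q(z)=E(V_1\mid Z=z),\qquad h_q(z)=e^\ell Q(z)\mu_q(z)/t.$$
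The function $\mu_q$ is even and nondecreasing in $|z|$. Let $I=[\sqrt{2r\ell},\sqrt{2\rho\ell}]$. Uniformly on $I$, we have $e^\ell Q(z)\to\infty$ and $e^\ell Q(z)=o(n)$.

*Step 1: the conditional mean cannot be too large.* We claim that
$$\sup_{z\in I}h_q(z)\le1+o(1),\qquad q\in\{r_1,\rho\}. \tag{16}$$
Otherwise, along a further subsequence, $h_q(z)\ge\lambda^2$ for some $z\in I$ and a constant $\lambda>1$. Take $m=\lceil e^\ell Q(z)/\lambda\rceil\le n$.

Given any $Z$ with $|Z|>z$, the sum $\sum_{j\le m}V_j$ has mean at least $\lambda t$. Its conditional variance is at most $B$ times its conditional mean. Chebyshev's inequality gives
$$P(T_m>t)\ge\{1-o(1)\}Q(z)=\{\lambda-o(1)\}me^{-\ell}.$$
This contradicts (7).

*Step 2: the bound is strict somewhere at the larger correlation.* Let $k_q$ be the centered normal density with variance $1/q-1$. The joint density of $(X_1,Z)$ at $(y,\sqrt q\,\xi)$ is $q^{-1/2}\phi(y)k_q(\xi-y)$. Therefore
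$$\phi(\sqrt q\,\xi)\,\mu_q(\sqrt q\,\xi)=q^{-1/2}\{k_q*(v\phi)\}(\xi).$$
As $\xi\to\infty$, Mills' ratio yields
$$q\,h_q(\sqrt q\,\xi)\sim\frac{2e^\ell}{t\xi}\{k_q*(v\phi)\}(\xi). \tag{17}$$

The kernel $k_{r_1}$ is the convolution of $k_\rho$ with the $N(0,1/r_1-1/\rho)$ density. Choose a constant $A$ such that this density gives mass $\pi_A>r_1/\rho$ to $[-A,A]$. Put $\xi_0=\sqrt{2\theta\ell}$. Since $v\ge0$, there is $y\in[-A,A]$ with
$$\{k_\rho*(v\phi)\}(\xi_0+y)\le\{k_{r_1}*(v\phi)\}(\xi_0)/\pi_A.$$
Both $\sqrt{r_1}\xi_0$ and $z_*=\sqrt\rho(\xi_0+y)$ lie in $I$. By (16) and (17), there is a constant $\lambda>1$ such that
$$h_\rho(z_*)\le\frac{r_1}{\rho\pi_A}+o(1)\le\lambda^{-2}. \tag{18}$$

*Step 3: the strict bound makes the test conservative.* Use correlation $\rho$ and $m=\lfloor\lambda e^\ell Q(z_*)\rfloor\le n$. Put $\omega(z)=m\mu_\rho(z)/t$.

By (18) and monotonicity, $\omega(z)\le1/\lambda$ for $|z|\le z_*$. By (16), $\omega(z)\le2\lambda Q(z_*)/Q(z)$ on $I$. At the left endpoint of $I$, this bound is at most $e^{-c_1\ell}$ for a constant $c_1\in(0,1)$, because $\rho\theta>r$. By monotonicity, $\omega(z)\le e^{-c_1\ell}$ for all smaller $|z|$. Since $Q(z_*)\ge e^{-\ell}$, these bounds combine to give
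$$\omega(z)\le\min\Big[\frac1\lambda,\ 2\lambda\Big\{\frac{Q(z_*)}{Q(|z|)}\Big\}^{c_1}\Big],\qquad|z|\le z_*.$$

For such $z$, Chernoff's bound for independent variables in $[0,B]$ gives
$$P\Big(\sum_{j\le m}V_j>t\ \Big|\ Z=z\Big)\le\{\omega(z)e^{1-\omega(z)}\}^{t/B}\le\omega(z)^{c_2t/B},$$
where $c_2>0$ depends only on $\lambda$. The variable $Q(|Z|)$ is uniform and $t/B\to\infty$. By dominated convergence,
$$P\Big(\sum_{j\le m}V_j>t,\ |Z|\le z_*\Big)\le Q(z_*)\int_1^\infty\min(1/\lambda,\,2\lambda s^{-c_1})^{c_2t/B}\,ds=o(Q(z_*)).$$

It remains to remove the truncation. The variable $Z-\sqrt\rho X_j$ is $N(0,1-\rho)$ and is independent of $X_j$. Hence, by (15),
$$P\Big(\max_{j\le m}Y_j>b,\ |Z|\le z_*\Big)\le me^{-b}\,Q\Big(\frac{\sqrt\rho\,x(b)-z_*}{\sqrt{1-\rho}}\Big)=o(me^{-\ell}).$$
Adding $P(|Z|>z_*)=Q(z_*)$ to these two bounds gives $P(T_m>t)\le\{1/\lambda+o(1)\}me^{-\ell}$. This contradicts (7). Thus (C1) holds for every $r<\rho$.

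**Necessity of (C2).** Fix $r<q<\rho$ and use correlation $q$. We now know that $\nu\le(1-q)\ell$. Suppose that $MG(a_r(s))>t$ along a subsequence, where $M=ne^{-s}$ and $s\in[0,\nu]$. Put
$$\Delta=(\sqrt q-\sqrt r)^2/2,\qquad a'=\big(\sqrt{a_r(s)}+\Delta\sqrt\ell/2\big)^2.$$
By (8), $\sqrt{a'}+\Delta\sqrt\ell/2\le\sqrt{a_q(s)}\le\sqrt\ell$. Thus $G(a')\le t$, while (B1) gives $G(a_r(s))=o(G(a'))$. It follows that $M\to\infty$.

Consider the event $\{Z>\sqrt{2L}-\Delta\sqrt\ell/2\}$. Its probability divided by $\alpha$ tends to infinity. On this event, $Z_j>\sqrt{2s}-2$ implies
$$X_j>\sqrt{2a_q(s)}-\Delta\sqrt\ell/2-2\ge\sqrt{2a'}\ge x(a').$$

We have $P(Z_j>\sqrt{2s}-2)\ge e^{-s}/2$. This is clear if $s\le2$, and otherwise the probability is at least $2\phi(\sqrt{2s})$. So, independently of $Z$ and with probability tending to one, at least $M/4$ indices satisfy $Z_j>\sqrt{2s}-2$.

When both events occur, $T_n\ge MG(a')/4>t$. Hence $P(T_n>t)/\alpha\to\infty$, which contradicts (7).

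**Necessity of (C3).** Fix $r<r_1<q<r_2<\rho$ and use correlation $q$. Since $\nu\le(1-r_2)\ell$, relation (9) applies. Suppose that $nG(r^2\ell)>t-G(\ell-\varepsilon)$ along a subsequence, for some $\varepsilon>0$.

Condition on $Y_i>\ell-\varepsilon$. By Lemma 1(b) and Markov's inequality, with probability $1-o(1)$ at least $(n-1)/2\ge n/4$ of the other $Y_j$ exceed $r_1^2\ell$. In that case (B1) gives
$$T_n\ge G(\ell-\varepsilon)+nG(r_1^2\ell)/4>t.$$
Therefore
$$P(T_n>t)\ge P\Big(\max_iY_i>\ell-\varepsilon\Big)-o(\alpha)=\{e^\varepsilon-o(1)\}\alpha,$$
which contradicts (7). ∎

## Appendix B. Results related to the four families

### B.1 Proof of Corollary 2

*Row (a).* By (5), $t\sim G(\ell)$ and $t-G(\ell-\varepsilon)\sim(1-e^{-\varepsilon/\gamma})t$. Conditions (B1) and (B2) follow. Condition (C1) holds for $r<1/(1+\kappa)$ and fails for $r>1/(1+\kappa)$.

Take $r<1/(1+\kappa)$ and write $\sigma=s/L$. Uniformly in $0\le s\le\nu$,
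$$\frac1L\log\frac{ne^{-s}G(a_r(s))}t=\Psi(\sigma)+o(1),\qquad \Psi(\sigma)=\kappa-\sigma+\frac{(\sqrt r+\sqrt{(1-r)\sigma})^2-1-\kappa}\gamma.$$

Suppose that $\gamma\le1$. On $[0,\kappa]$ the square is strictly less than $1+\sigma$, because equality requires $\sigma=(1-r)/r>\kappa$. Hence $\Psi<0$ there, and (C2) holds.

Suppose that $\gamma>1$. The maximum of $\Psi$ over $[0,\infty)$ is attained at $\sigma_0=r(1-r)/(\gamma-1+r)^2$, and it equals
$$\frac{\gamma-1}\gamma\Big(\kappa-\frac{1-r}{\gamma-1+r}\Big).$$
If this is negative, (C2) holds. If it is positive, then $\sigma_0<\kappa$ and (C2) fails.

Finally, $\Psi(0)<0$ gives $nG(r^2\ell)\le nG(rL)=o(t)$, and hence (C3). Solving for $r$ gives the stated value.

*Signed $g$.* The upper bound follows by applying Theorem 2 to $\max(g,0)$. For the lower bound, fix $\varepsilon>0$ and choose $\varepsilon'\in(0,1)$ such that eventually $G(\ell+\varepsilon)>(1+\varepsilon')t$. Write $U^-=\max(-U,0)$. Lemma 1(c) and Markov's inequality give
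$$P\Big(\sum_{j\ne i}U_j^-\ge\varepsilon't\ \Big|\ Y_i>\ell+\varepsilon\Big)\le\frac{nE\min(U^-,t)}{\varepsilon't}\le e^{\nu-\ell\min(1,1/\gamma)+o(\ell)}.$$
This tends to zero, because $\rho^*>0$ implies $\kappa/(1+\kappa)<\min(1,1/\gamma)$. By (9), applied to $m$ tests, $P(T_m>t)\ge\{e^{-\varepsilon}-o(1)\}me^{-\ell}$ uniformly. Let $\varepsilon\downarrow0$.

In the remaining rows $\nu=o(\ell)$. Thus (B2) and (C1) hold, and $a_r(s)=\{r+o(1)\}\ell$ uniformly in $s$. Condition (B1) follows from the expressions for $G$.

*Row (b).* Here $\log G(u)$ is asymptotic to a positive multiple of $u^{1/\beta}$, and $t-G(\ell-\varepsilon)=t^{1-o(1)}$. Condition (C2) holds if $\kappa+r^{1/\beta}<1$ and fails if $\kappa+r^{1/\beta}>1$. Condition (C3) holds under the weaker requirement $\kappa+r^{2/\beta}<1$.

*Row (c).* By (6), (C2) holds if $\kappa<2\log(1/r)/\tau^2$, and (C3) holds if $1+\kappa<4\log(1/r)/\tau^2$. Each fails under the reverse strict inequality.

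*Row (d).* Here $G(u)=e^{\eta u}$. Thus $G(\theta\ell)=\ell^{c\theta+o(1)}$ and $t-G(\ell-\varepsilon)\sim\varepsilon\eta t=\ell^{c-1+o(1)}$. Condition (C2) holds for every $r<1$. Condition (C3) holds if $cr^2<c-1$ and fails if $cr^2>c-1$. ∎
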